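# Iterated Hadamard Transforms Asymptotically Match Random Rotations for Every Compression Format and Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsification and quantization confine the weights of a large language model (LLM) to a combinatorial set, and the best loss attainable on that set depends on the basis in which the weights are stored. Theory usually assumes a uniformly random (Haar) rotation, which takes quadratic time to apply, whereas implementations use randomized Hadamard transforms. We prove that $\lceil(\log\log n)^4\rceil$ Hadamard rounds are asymptotically equivalent to a Haar rotation. For every feasible set of radius $R$ and every $L$-Lipschitz loss, convex or not, the two globally optimal losses differ by $o(LR)$ in mean, uniformly as $n\to\infty$ through powers of two. No bounded number of rounds has this property. As a consequence, we obtain a composite error bound for joint sparsification and quantization in a basis that can be applied in nearly linear time. The bound depends only on the format's Gaussian projection error and the volume of the low-loss set. The results are asymptotic and concern optimal values, not the cost of finding them.

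## 1 Introduction

Compressing an LLM means minimizing its loss over the weights that a storage format can represent. ASQ (Anonymous, 2026) poses joint sparsification and quantization in this form. It derives the exact Euclidean projection onto the joint feasible set and proves that ADMM with a large penalty reaches a stationary point. Its authors ask for composite error bounds that explain how much the two constraints together cost for a general loss.

That cost depends on the basis. A projection error is a property of the format alone, and it says little about a loss aligned with the grid. A Haar rotation removes such alignment but has $n^2$ entries, so practical methods use Hadamard matrices with random signs (Tseng et al., 2024; Guo et al., 2026). This substitution is well understood when a fixed vector is rounded to its nearest codeword. Optimization is harder to analyze, because it selects among exponentially many candidates after seeing the transform.

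In this work, we prove that a slowly growing number of Hadamard rounds reproduces the Haar optimum for every bounded format and every Lipschitz loss, up to a vanishing additive error (Theorem 3.1). The model may consist of any number of large, independently transformed blocks. The proof shows that the discrete symmetry of flipping one sign implies, in the limit, the infinitesimal rotational symmetry of Haar measure.

We then apply this to joint compression. Suppose sparsification and quantization have Gaussian errors $\mathcal E_{\mathcal S}$ and $\mathcal E_{\mathcal Q}$. Up to the same additive error, the joint format reaches every loss level that occupies a fraction $(\mathcal E_{\mathcal S}+\mathcal E_{\mathcal Q})^{n/2}$ of some sphere (Theorem 4.1). With a single Hadamard round this guarantee fails, even for a quadratic loss.

## 2 Background

Random rotations are a standard step in LLM quantization (Chee et al., 2023). For Euclidean error, Feng et al. (2026) match Haar performance at high rate with one dithered Hadamard transform. Ben-Basat et al. (2026) show that three transforms suffice for fixed block codebooks. Neither result treats optimization of a general loss. Li (2026) analyzes GPTQ under Haar rotations and leaves the Hadamard case open.

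Iterated Hadamard transforms come from fast dimension reduction (Ailon & Liberty, 2009; Ailon & Rauhut, 2014), from which we borrow the splitting of a vector into large entries and a flat remainder. Oymak et al. (2018) compare structured and Gaussian embeddings of arbitrary sets up to logarithmic factors. Exact asymptotic agreement with Haar matrices is known for spectra (Anderson & Farrell, 2014), message passing (Dudeja et al., 2023) and convex regularized regression (Dudeja et al., 2024). For nonconvex problems, Marinari et al. (1994) exchanged Fourier and Haar matrices heuristically. The usual rigorous method replaces independent entries one at a time (Carmona & Hu, 2006), and does not apply to orthogonal matrices.

On the compression side, Harma et al. (2025) study when pruning and rounding errors add. Panferov et al. (2025) find empirically that a format's Gaussian error predicts trained loss, and Urdshals et al. (2025) relate compressibility to the volume of the low-loss set. Harbuzova et al. (2026) compute the distortion of random codebooks for quadratic losses. Our composite bound links these quantities. It uses an auxiliary Haar estimate whose Gaussian counterpart, for nonnegatively correlated points, follows from Neeman (2014).

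## 3 Method

### 3.1 Problem Formulation

Split the parameters into blocks $x_l\in\mathbb R^{n_l}$, $l=1,\dots,N$, where each $n_l$ is a power of two. Write $|\cdot|$ for the Euclidean norm, and let $\mathcal B=\prod_l\{|x_l|\le r_l\}$ and $R^2=\sum_l r_l^2$.

**Assumption 3.1.** *The format $\mathcal C$ is a nonempty subset of $\mathcal B$, and $f:\mathcal B\to\mathbb R$ is $L$-Lipschitz. Both are fixed before the basis is drawn.*

For a block-diagonal orthogonal matrix $M$, define
$$\mathrm{OPT}(M)=\inf_{z\in\mathcal C}f(Mz).\tag{1}$$
The problem of ASQ has $M=I$ and $\mathcal C$ equal to the sparse, quantized vectors in $\mathcal B$. Semi-structured sparsity, group scales and vector quantizers are also covered.

**Definition 3.1 (Iterated Hadamard basis).** Let $H$ be the $n\times n$ Walsh–Hadamard matrix with entries $\pm n^{-1/2}$. Let $D_1,D_2,\dots$ be independent diagonal matrices of uniform random signs. Set
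$$U_0=I,\qquad U_t=HD_tU_{t-1},\qquad T=\lceil(\log\log n)^4\rceil .$$
An *iterated Hadamard basis* is $U_t$ for any fixed $t\ge T$.

Applying $U_T$ takes $O(Tn\log n)$ operations.

### 3.2 Gaussian Coordinates for All Vectors

Since the optimizer depends on the signs, we need a property that holds for all vectors at once. Let $\chi(x)=n^{-1}\sum_i\cos(\sqrt n\,x_i)$ be the symmetrized characteristic function of the entries of $\sqrt n\,x$.

**Proposition 3.1.** *For every fixed $r$, as $n\to\infty$,*
$$\sup_{|y|\le r}\ \frac1T\sum_{t=0}^{T-1}\Big|\chi(U_ty)-e^{-|y|^2/2}\Big|\longrightarrow0\quad\text{in probability.}$$

A vector can be chosen to be sparse at any one round, but it must have nearly Gaussian entries at almost all the others. The proof is in Appendix A.

### 3.3 From Sign Flips to Rotations

Consider a smoothed maximum over a finite index set,
$$F(M)=\log\sum_\omega\exp\big(\beta n\,(a_\omega\cdot Mz_\omega+g_\omega)\big),\qquad |a_\omega|,|z_\omega|\le1 .\tag{2}$$
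Let $A_{ij}=e_ie_j^\top-e_je_i^\top$. The Laplacian on the orthogonal group is
$$\mathcal LF(M)=\frac1{2n}\sum_{i<j}\frac{d^2}{d\theta^2}F(Me^{\theta A_{ij}})\Big|_{\theta=0}.$$
For fixed $\beta$ it is $O(n)$, and its Haar mean is zero. The Hadamard basis satisfies the same identity to leading order.

**Proposition 3.2.** *For every fixed $\beta>0$, $\ \mathbb E\,\mathcal LF(U_T)=o(n)$ uniformly over all $F$ of the form (2).*

Flipping a sign reflects one coordinate at one round and preserves the law of $U_T$. By Proposition 3.1, that coordinate behaves like any direction in a plane containing it. Reflections generate the rotations of the plane, which gives the identity. Appendix B.1 makes this argument rigorous.

### 3.4 Universality Analysis

**Theorem 3.1 (Universality).** *For every $\varepsilon>0$ there is $n_0$ such that the following holds under Assumption 3.1 whenever $\min_l n_l\ge n_0$. Let $U$ have independent iterated Hadamard blocks, and let $O$ have independent Haar orthogonal blocks of the same sizes. Then*
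$$\mathbb E\,\big|\mathrm{OPT}(U)-\mathbb E\,\mathrm{OPT}(O)\big|\le\varepsilon LR .$$

The threshold $n_0$ does not depend on the format, the loss or the number of blocks.

*Proof sketch.* We approximate (1) by a function of the form (2) and multiply $U$ by a Brownian motion on the rotation group. Proposition 3.2 shows that the mean barely changes in bounded time. After a large constant time, the Brownian factor can be coupled to a Haar matrix with small error in operator norm. The full proof is in Appendix B.

**The number of rounds must diverge.** Fix $t$, let $\mathcal C$ be a single unit vector $z$, and let $f$ be the distance to the at most $2^{nt}$ possible values of $U_tz$. Then $\mathrm{OPT}(U_t)=0$. A spherical cap of angle $\theta\le\pi/2$ has measure $(\sin\theta+o(1))^n$, so a union bound gives $\mathbb E\,\mathrm{OPT}(O)\ge2^{-t}-o(1)$.

## 4 Applications

In this section $N=1$, $n$ is a power of two, and $U$ is an iterated Hadamard basis. The format $\mathcal C\ne\{0\}$ is a cone, because its scale is free, and (1) is taken over $\mathcal C\cap\mathcal B$. Define its Gaussian error, assumed positive, and the corresponding rate:
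$$\mathcal E(\mathcal C)=\tfrac1n\,\mathbb E\operatorname{dist}(g,\mathcal C)^2,\quad g\sim\mathcal N(0,I),\qquad \kappa=\tfrac12\log\frac1{\mathcal E(\mathcal C)} .$$

### 4.1 Composite Error Bound

Let $\sigma_\rho$ be the uniform probability measure on the sphere of radius $\rho$. Define
$$q_f(r)=\inf\{\ell:\ \sigma_\rho(f\le\ell)\ge e^{-nr}\text{ for some }0<\rho\le R\}.$$
This is the loss level that $e^{nr}$ independent random directions reach at the best radius.

**Theorem 4.1 (Composite error bound).** *For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that, for $n\ge n_0$ and every $L$-Lipschitz $f$, each of the following holds with probability at least $1-\varepsilon$.*

1. ***Achievability:*** $\mathrm{OPT}(U)\le q_f(\kappa+\eta)+\varepsilon LR\le q_f(\kappa)+\varepsilon LR$.
2. ***Converse:*** *if $\mathcal C$ has at most $e^{nS}$ rays, then* $\mathrm{OPT}(U)\ge q_f(S+\varepsilon)-\varepsilon LR$.

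The proof is in Appendix C. The rate $\kappa$ cannot be raised by a fixed amount. Indeed, for $f(x)=|x-w|$ with $|w|=R=1$ and $\kappa$ fixed, both the optimum and $q_f(\kappa)$ tend to $e^{-\kappa}$.

Now let $\mathcal S$ be an unstructured or semi-structured sparsity constraint, and let $\mathcal Q$ be a scaled grid containing zero. Applying the best mask for $g$ to its nearest point in $\mathcal Q$ shows that $\mathcal E(\mathcal S\cap\mathcal Q)\le\mathcal E(\mathcal S)+\mathcal E(\mathcal Q)$. When this sum is below one, Theorem 4.1 gives
$$\mathrm{OPT}(U)\le q_f\Big(\tfrac12\log\frac1{\mathcal E(\mathcal S)+\mathcal E(\mathcal Q)}\Big)+\varepsilon LR .$$
The two constraints enter this bound only through the sum of their Euclidean errors.

### 4.2 Extreme Sparsity

Fix a nonzero symmetric grid with at most $2^b$ levels, including zero. Use one scale and keep a fraction $p$ of the weights. Counting rays gives $S\le p\log(e2^b/p)$.

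Choose $t$ with $\mathbb P(|g_1|>t)=p$, and round the retained entries of $g$ to $\pm t$. This gives
$$\kappa\ge\tfrac12(1-\mathcal E)\ge\tfrac12pt^2-o(1).$$
Since $t^2\sim2\log(1/p)$, the rates in the two parts of Theorem 4.1 have ratio tending to one when $n\to\infty$ and then $p\to0$. In this limit the joint format uses its storage optimally for every Lipschitz loss.

### 4.3 Quadratic Losses and a Single Round

**Corollary 4.1.** *Let $f(x)=(x-w)^\top\Sigma(x-w)$, where $0\preceq\Sigma\preceq I$, $\Sigma\ne0$, and $w\sim\mathcal N(0,I)$ is independent of $U$. Choose $\theta\ge0$ with $\det(I+\theta\Sigma)=\mathcal E(\mathcal C)^{-n}$. Then*
$$\mathbb E\inf_{z\in\mathcal C}f(Uz)\le\operatorname{tr}\Sigma(I+\theta\Sigma)^{-1}+o(n).$$

This is the random-coding curve of Harbuzova et al. (2026) at rate $\kappa$. The proof is in Appendix D.

To see the effect of iteration, take a sparse format with grid $\{-\ell,\dots,\ell\}$ and one scale. Let $\Sigma$ project onto the first $n/J$ coordinates, where $J$ is a fixed power of two. The corollary bounds the error per projected coordinate by $\mathcal E^J+o(1)$.

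Now use a single round $D'HD$. The first $n/J$ entries of $HDz$ depend only on the sum of the $J$ consecutive segments of $Dz$. They therefore lie on at most $(2J\ell+1)^{n/J}$ rays. The cap bound of Section 3.4 shows that the error per projected coordinate is at least $(2J\ell+1)^{-2}-o(1)$. Iteration thus improves the decay in $J$ from at best polynomial to exponential.

## 5 Discussion

**Scope of the guarantees.** The proofs use compactness and give no explicit $n_0$. The error is additive on the scale $LR$, so it does not resolve much smaller losses. Blocks coupled through the loss need independent transforms. If the loss is a sum over rows and the format is a product over rows, linearity of expectation lets all rows share one transform.

**Remaining questions.** For a fixed accuracy $\varepsilon$, the necessary number of rounds lies between order $\log(1/\varepsilon)$ and $\lceil(\log\log n)^4\rceil$. We do not know whether it must depend on $n$. We also do not show that ADMM, or any efficient method, attains the optimum.

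## 6 Conclusion

In high dimension, iterated Hadamard transforms and Haar rotations give the same optimal loss up to $o(LR)$, for every bounded format and Lipschitz loss. In this fast basis, the Gaussian error of the joint sparse–quantized projection yields a global bound on the attainable loss.

# Appendix

## A Proof of Proposition 3.1

We use two published estimates, in which the $\epsilon_i$ are independent uniform signs.

**(T)** (Talagrand, 1995). If $\psi$ is convex and $K$-Lipschitz on $[-1,1]^n$, then $\mathbb P(|\psi(\epsilon)-\mathbb E\psi|>t)\le Ce^{-ct^2/K^2}$.

**(RV)** (Rudelson & Vershynin, 2008). Let $x_1,\dots,x_n\in\mathbb R^{2n}$ have entries bounded by $K$, and let $s\le n$. Writing $x_{i,I}$ for the restriction to coordinates in $I$,
$$\mathbb E\max_{|I|\le s}\Big\|\sum_i\epsilon_ix_{i,I}x_{i,I}^\top\Big\|\le CK\sqrt s\,\log^2n\,\Big\|\sum_ix_ix_i^\top\Big\|^{1/2}.$$

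### A.1 An Uncertainty Principle

A *chain of length $\ell$* is a product $HDH\cdots DH$ with $\ell$ factors $H$ and independent sign matrices. Its law is invariant under transposition. For a power of two $\lambda\le n$, let $N_\lambda(V)$ be the maximum of $|y'\cdot Vy|$ over unit vectors $y,y'$ with at most $n/\lambda$ nonzero entries.

**Lemma A.1.** *For every $\eta>0$ there is $\lambda$ such that a chain $V$ of any length at least $(\log\log n)^{7/2}$ satisfies $N_\lambda(V)\le\eta$ with probability $1-O(1/\log n)$.*

*Proof.* Put $\lambda_j=2^{k_j}$, where $k_0=\lceil40\log_2\log n\rceil$ and $k_{j+1}=\lceil4k_j/5\rceil$. Stop at the first $J$ with $k_J\le2k_*$, where $k_*$ is a large constant. Then $k_J\ge k_*$ and $J\le\log_{5/4}k_0$.

Put $\ell_0=2$ and $\ell_{j+1}=2\ell_j+2$. Let $p_j$ be the supremum of $\mathbb P(N_{\lambda_j}(V)>\lambda_j^{-2/5})$ over chain lengths at least $\ell_j$.

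**Step 1: Base case.** Write $V=V_2^\top DV_1$ with independent chains $V_1,V_2$. By Hoeffding's inequality, all their entries are $O(\sqrt{\log n/n})$ with probability $1-O(1/n)$. Apply (RV) to the rows of $[V_1\ V_2]$ with $s=2n/\lambda_0$. The matrix $V$ is an off-diagonal block of the signed sum. Markov's inequality therefore gives
$$p_0\le C\lambda_0^{-1/10}\log^{5/2}n+O(1/n)=O(\log^{-3/2}n).$$

**Step 2: Flattening.** Write $\lambda=\lambda_{j+1}$. A chain of length at least $\ell_{j+1}$ has the law of
$$V=(HD'V_2)^\top D''(HDV_1),$$
where $V_1,V_2$ are independent chains of length at least $\ell_j$. Suppose both satisfy the bound at level $j$. Splitting each sparse vector into $\lambda_j/\lambda$ pieces gives
$$N_\lambda(V_i)\le(\lambda_j/\lambda)\lambda_j^{-2/5}\le\lambda^{-1/4}.$$

Let $\mathcal M$ be a union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $n/\lambda$. We can take $\log|\mathcal M|\le(n/\lambda)\log(9e\lambda)$. For $y\in\mathcal M$, write $V_1y=e+u$, where $e$ contains the $n/\lambda$ largest entries. Then $|e|\le\lambda^{-1/4}$ and $\|u\|_\infty\le\lambda^{1/4}/\sqrt n$.

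Let $Q$ be the cube of half-width $\sqrt{2\log\lambda/n}$. As a function of the signs in $D$, $\operatorname{dist}(HDu,Q)$ is convex and $\|u\|_\infty$-Lipschitz. Hoeffding's inequality bounds its mean square by $4/\lambda$. By (T) and a union bound, with probability at least $1-e^{-n/\lambda}$, clipping to $Q$ gives for every $y\in\mathcal M$
$$HDV_1y=v+r,\qquad v\in Q,\qquad |r|\le\min\big(1,\,C\lambda^{-1/4}\sqrt{\log\lambda}\big).$$
The same holds for $HD'V_2y'=v'+r'$.

**Step 3: Squaring the error.** We have
$$y'\cdot Vy=r'\cdot D''r+\big[(v'+r')\cdot D''v+v'\cdot D''r\big].$$
The first term is at most $C\lambda^{-1/2}\log\lambda$ in absolute value. The bracket is a signed sum whose coefficient vector has norm at most $2\sqrt{2\log\lambda/n}$. By Hoeffding's inequality it obeys the same bound on all of $\mathcal M^2$, with probability at least $1-e^{-n/\lambda}$.

Passing from the net to the spheres costs a factor of two. For large $k_*$ we obtain $N_\lambda(V)\le\lambda^{-2/5}$, and hence $p_{j+1}\le2p_j+3e^{-n/\lambda_0}$.

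Finally, $2^J=O((\log\log n)^{3.11})$ and $\ell_J\le4\cdot2^J$. Thus $p_J=O(1/\log n)$ and $\ell_J\le(\log\log n)^{7/2}$ for large $n$. The lemma follows with $\lambda=2^{2k_*}$ once $2^{-2k_*/5}\le\eta$. ∎

### A.2 Completing the Proof

Fix $\eta\in(0,1)$, take $\lambda$ from Lemma A.1, and put $\ell=\lceil(\log\log n)^{7/2}\rceil=o(T)$. With probability $1-o(1)$, we have $N_\lambda(U_tU_{t'}^\top)\le\eta$ whenever $0\le t,t'<T$ and $|t-t'|\ge\ell$.

Given $|y|\le r$, let $P_t$ project onto the $n/\lambda$ largest entries of $U_ty$. Put $e_t=P_tU_ty$ and $u_t=U_ty-e_t$. The block Gram matrix $(P_tU_tU_{t'}^\top P_{t'})_{t,t'}$ has norm at most $2\ell+\eta T$. Therefore, for large $n$ and all such $y$,
$$\frac1T\sum_t|e_t|^2\le2\eta r^2 .\tag{3}$$

Now fix $y$ and condition only on $D_1,\dots,D_t$. Since $\|u_t\|_\infty\le r\sqrt{\lambda/n}$,
$$\mathbb E\,\chi(HD_{t+1}u_t)=\prod_j\cos u_{t,j}=e^{-|u_t|^2/2}+o(1).$$
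The function $\chi$ is $1$-Lipschitz, $\chi(x)+|x|^2/2$ is convex, and $|HD_{t+1}u_t|$ does not depend on the signs. By (T), a deviation larger than $\eta$ has conditional probability at most $e^{-cn}$ for large $n$, where $c=c(\eta,r)>0$.

The probability of such deviations at more than $\eta T$ rounds is at most $2^Te^{-c\eta nT}$. Since $T\to\infty$, a union bound covers an $\eta$-net of the ball, which has $e^{O(n)}$ points. At every other round,
$$\big|\chi(U_{t+1}y)-e^{-|y|^2/2}\big|\le|e_t|+\tfrac12|e_t|^2+\eta+o(1).$$
Average using (3), shift the index at cost $O(1/T)$, and extend from the net by continuity. The supremum in Proposition 3.1 is at most $C_r\sqrt\eta+o(1)$ with probability $1-o(1)$. ∎

## B Universality Analysis

### B.1 Proof of Proposition 3.2

Write $U=U_T$ and $\xi_\omega=U^\top a_\omega$. Let $\langle\cdot\rangle$ average over independent samples from the Gibbs measure, whose weights are proportional to the summands in (2). Index the samples by superscripts, and put
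$$\Gamma_{kl}=(z^k\cdot z^l)(\xi^k\cdot\xi^l)-(z^k\cdot\xi^l)(z^l\cdot\xi^k).$$
Differentiating and using $\sum_{i<j}A_{ij}^2=-(n-1)I$ gives
$$\frac{2}{\beta n}\,\mathcal LF(U)=\beta\langle\Gamma_{11}-\Gamma_{12}\rangle-\Big(1-\frac1n\Big)\langle z\cdot\xi\rangle .\tag{4}$$
Take any sequence of functions $F$ with $n\to\infty$. It suffices to find a subsequence along which the mean of (4) tends to zero.

**Step 1: A two-coordinate limit.** Independently of $U$, choose uniformly a round $t\in\{0,\dots,T-1\}$, distinct coordinates $i,j$, and signs $s_1,s_2$. Define vectors in $\mathbb R^2$ by
$$X_\omega=\sqrt n\,\big(s_1(U_tz_\omega)_i,\ s_2(U_tz_\omega)_j\big),\qquad Y_\omega=\sqrt n\,\big(s_1(U_t\xi_\omega)_i,\ s_2(U_t\xi_\omega)_j\big).$$
Let $\rho_n$ be the Gibbs law of $(X,Y)$. It is a random probability measure on $\mathbb R^4$, and these measures are tight because $\mathbb E\langle|X|^2+|Y|^2\rangle\le4$. Pass to a subsequence along which $\rho_n$ converges in law to some $\rho$, and the array of inner products among $z^1,\xi^1,z^2,\xi^2,\dots$ also converges in law.

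The joint characteristic function of finitely many samples $(X^k,Y^k)$ equals
$$\mathbb E\langle\chi(U_tw_1)\chi(U_tw_2)\rangle+O(1/n),$$
where $w_1,w_2$ are fixed linear combinations of the $z^k$ and $\xi^k$. Proposition 3.1 is uniform over vectors, so this is $\mathbb E\langle e^{-(|w_1|^2+|w_2|^2)/2}\rangle+o(1)$.

Thus every moment measure $\mathbb E\rho^{\otimes k}$ is a mixture of centered Gaussian laws. Given the limiting inner products, the two coordinates are independent and have those inner products as covariances. In particular, $\mathbb E\rho$ has all moments.

**Step 2: Symmetries.** For $(Q,Q')\in O(2)^2$, transform $\rho$ as follows. Multiply it by $e^{-\beta X\cdot Y}$, push it forward by $(X,Y)\mapsto(QX,Q'Y)$, multiply by $e^{\beta X\cdot Y}$, and normalize. Call $(Q,Q')$ a *symmetry* if the result is almost surely normalizable and has the law of $\rho$. Symmetries are closed under composition.

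Every pair $(Q,Q)$ is a symmetry. Indeed, the exponential factors cancel, and the moment measures in Step 1 are invariant and determine the law of $\rho$.

The pair $(I,\tau)$ with $\tau=\operatorname{diag}(-1,1)$ is also a symmetry. Flip the $i$th sign of $D_{t+1}$. This preserves the law of the signs, fixes $X$, and replaces $Y$ by $\tau Y$. It multiplies the Gibbs weights by $e^{\beta(X\cdot\tau Y-X\cdot Y)}$. The resulting measure $\rho_n'$ is therefore the transform of $\rho_n$ and has the same law.

Take a joint subsequential limit $(\rho,\rho')$. Two nonzero Radon measures $\nu,\nu'$ are proportional exactly when $\nu(\phi)\nu'(\psi)=\nu(\psi)\nu'(\phi)$ for all compactly supported continuous $\phi,\psi$. This condition passes to the limit, so $\rho'$ is the transform of $\rho$.

Conjugating by $(Q,Q)$ shows that $(I,Q\tau Q^\top)$ is a symmetry. Composing two reflections shows that $(I,Q_\theta)$ is a symmetry for every rotation $Q_\theta$. Denote the corresponding transform by $\rho_\theta$.

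**Step 3: Integration over the circle.** Put $W=X_1Y_2-X_2Y_1$. For all sufficiently large $K$, the function
$$\theta\mapsto\log\int_{|X||Y|\le K}e^{\beta(X\cdot Q_\theta Y-X\cdot Y)}\,d\rho$$
is smooth and periodic. Its second derivative is $\beta^2$ times the variance of $W$ minus $\beta$ times the mean of $X\cdot Y$. Both are taken under $\rho_\theta$ conditioned on $|X||Y|\le K$. This derivative integrates to zero over the circle.

The conditioning can only reduce the mean of $|X|^2|Y|^2$. Both terms are therefore bounded by a constant times $1+\int|X|^2|Y|^2d\rho_\theta$. By Steps 1 and 2, this bound is integrable jointly in $\theta$ and the randomness. Letting $K\to\infty$ and taking expectations yields
$$\beta\,\mathbb E\operatorname{Var}_\rho(W)=\mathbb E\int X\cdot Y\,d\rho .$$
By Step 1, the left side is $2\beta\lim\mathbb E\langle\Gamma_{11}-\Gamma_{12}\rangle$ and the right side is $2\lim\mathbb E\langle z\cdot\xi\rangle$. Hence the mean of (4) tends to zero. ∎

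### B.2 Coupling Brownian Motion to Haar Measure

Let $B_s$ be the diffusion on $SO(n)$ with generator $\mathcal L$ and $B_0=I$. The moment calculation below follows Biane (1997) and Lévy (2017).

**Lemma B.1.** *For every $\eta>0$ there is $s_*$ such that, for all large even $n$, $B_{s_*}$ can be coupled with a Haar matrix $O'\in SO(n)$ so that $\mathbb E\|B_{s_*}-O'\|\le\eta$.*

*Proof.* Put $m_k(B)=n^{-1}\operatorname{tr}B^k$. The identity $\sum_{i<j}A_{ij}PA_{ij}=P^\top-(\operatorname{tr}P)I$ gives
$$\mathcal Lm_k=-\frac k2\Big(m_k+\sum_{j=1}^{k-1}m_jm_{k-j}\Big)+O_k(1/n).$$
Also, $\mathcal L(m_k^2)=2m_k\mathcal Lm_k+O_k(n^{-2})$. Thus $u_k(s)=\mathbb E\,m_k(B_s)^2$ satisfies
$$u_k'\le-ku_k+k\sum_{1\le j<k}\sqrt{u_j}+O_k(1/n).$$
By induction on $k$, $u_k(s)$ is arbitrarily small once $s$ and $n$ are large. This holds for every initial law, including the stationary Haar law.

The $m_k$ are the Fourier coefficients of the spectral measure. Hence, for large $s_*$ and $n$, both spectral measures are close to uniform with probability close to one. The ordered rotation angles $0\le\phi_1\le\dots\le\phi_{n/2}\le\pi$ of each matrix are then uniformly close to $2\pi j/n$.

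Both laws are invariant under conjugation by $O(n)$. Conjugating their block-diagonal normal forms by the same independent Haar matrix gives the coupling. ∎

### B.3 Proof of Theorem 3.1

Call $G(M)=\sup_\omega(a_\omega\cdot Mz_\omega+g_\omega)$ a *rank-one functional* if $|a_\omega|,|z_\omega|\le1$ and $\sup g_\omega$ is finite. It is $1$-Lipschitz in operator norm.

**Step 1: Equality of means for one block.** We show that $\mathbb EG(U)=\mathbb EG(O)+o(1)$ uniformly over rank-one functionals. Conditioning on any extra rounds, we may assume $U=U_T$.

Fix $\eta>0$. Partition the pairs $(a,z)$ into $e^{Bn}$ cells of diameter at most $\eta$, where $B=B(\eta)$. From each occupied cell keep one index whose $g_\omega$ is within $\eta$ of the supremum in that cell. With $\beta=B/\eta$, the resulting function (2) satisfies $|G-F/(\beta n)|\le4\eta$.

Let $B_s$ be independent of $U$. The Laplacian commutes with left and right translations, and $F(B_s\,\cdot)$ again has the form (2). Proposition 3.2 gives, uniformly in $s$,
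$$\frac d{ds}\,\mathbb EF(B_sU)=\mathbb E(\mathcal LF)(B_sU)=o(n).$$
Integrating to $s_*$ and applying Lemma B.1 gives $|\mathbb EG(U)-\mathbb EG(O'U)|\le9\eta+o(1)$. Since $\det U$ is a uniform sign, $O'U$ is Haar on $O(n)$.

**Step 2: Concentration under Haar measure.** On either component of $O(n)$, a function that is $1$-Lipschitz in Frobenius norm has variance at most $C/n$ (Meckes, 2019). Let $v$ be a uniform unit vector. Evaluating at a near-maximizer for $M$ gives
$$\mathbb E_v\,G\big(M(I-2vv^\top)\big)\ge G(M)-2/n.$$
The reflection exchanges the components, so their means differ by at most $2/n$. Therefore
$$\operatorname{Var}G(O)\le C/n.\tag{5}$$

**Step 3: General losses and blocks.** Normalize $L=R=1$. For $x\in\mathcal B$ and $K>0$,
$$f(x)-\frac1{4K}\le\min_{a\in\mathcal B}\big(f(a)+K|a-x|^2\big)\le f(x).$$
Hence $|\mathrm{OPT}(M)+2KG(M)|\le1/(4K)$, where now
$$G(M)=\sup_{a\in\mathcal B,\ z\in\mathcal C}\Big(a\cdot Mz-\frac{|a|^2+|z|^2}2-\frac{f(a)}{2K}\Big).$$
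Put $m=\mathbb EG(O)$. As functions of block $l$, both $G$ and $\max(G,m)$ are $r_l^2$ times rank-one functionals. For the second, add an index with $a=z=0$.

Replace the blocks one at a time. Since $\sum_l r_l^2=1$, Step 1 shows that both means change by $o(1)$ in total as $\min_l n_l\to\infty$. By (5) and the Efron–Stein inequality, $\operatorname{Var}G(O)=o(1)$. Consequently,
$$\mathbb E|G(U)-m|=2\,\mathbb E\max(G(U),m)-\mathbb EG(U)-m=o(1).$$
Taking $K=1/\varepsilon$ completes the proof. ∎

## C Proof of Theorem 4.1

### C.1 An Auxiliary Haar Estimate

We use Talagrand's positivity principle in the form of Panchenko (2007, Theorem 1).

**(P)** For every $\varepsilon'>0$ and every $d$, there is a random function $\zeta$ on $S^{d-1}$ with the following properties. It is a mixture of centered Gaussian fields whose pointwise variances are bounded in terms of $\varepsilon'$ alone. For every probability measure $\nu$ on $S^{d-1}$, two independent samples from the normalized measure $e^\zeta\nu$ have inner product at most $-\varepsilon'$ with probability at most $\varepsilon'$, averaged over $\zeta$.

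**Lemma C.1.** *Let $Z,A\subset S^{n-1}$ be nonempty sets depending on $n$, with $A$ Borel, and let $\vartheta$ be uniform on the sphere. Suppose $\mathbb E\sup_{z\in Z}\vartheta\cdot z\to h$ and $\sigma_1(A)^{1/n}\to v$, where $v^2\ge1-h^2$. Then $\mathbb E\operatorname{dist}(OZ,A)\to0$.*

*Proof.* We start from a linear field, whose maximum over $OZ$ is known, and replace it by a constraint from $A$ one coordinate at a time.

**Step 1: Reductions.** Fix $\varepsilon>0$ and replace $A$ by its $\varepsilon$-neighborhood, passing to subsequences as needed. If the neighborhood has measure at least $1/2$, concentration of measure gives the claim for it. Otherwise spherical isoperimetry strictly increases $v$.

Replace $Z$ by a sufficiently fine net. We may then assume $|Z|\le e^{Bn}$ and choose $r>0$ with $1-h^2<r^2<v^2$. Put $\gamma=\log(v/r)>0$, and rescale both sets to radius $\sqrt n$.

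For a large constant $\Lambda\ge1$, the cube $[-\Lambda,\Lambda]^n$ has spherical measure at least $e^{-\gamma n/8}$. To see this, normalize a Gaussian vector on the event $\|g\|_\infty\le\Lambda/2$, $|g|^2\ge n/4$. By averaging over rotations of $A$, we may assume that this fraction of $A$ lies in the cube. Then
$$\hat A=\{tx:\ x\in A\cap[-\Lambda,\Lambda]^n,\ 1-1/n\le t\le1\}$$
has volume at least $(2\pi ev^2)^{n/2}e^{-\gamma n/4}$ for large $n$.

Choose constants in the following order.

- Take $\delta\in(0,1)$ with $4\Lambda\sqrt\delta\le\varepsilon^2/4$, and put $k_0=\lceil\delta n\rceil$.
- Take $\tau_1\ge r^{-2}$ so that, with probability $1-o(1)$, every $x\in OZ$ has $\sum_{i=2}^{k_0}x_i^2\ge n/\tau_1$. This is possible because each point fails with probability at most $(C/(\delta\tau_1))^{(k_0-1)/2}$.
- Take $0<\alpha_0<h$ with $\tau_1\alpha_0^2\le\gamma/4$.
- Take $K\ge\max(2,8/\varepsilon^2)\Lambda\tau_1$ and $\beta\ge16(B+1)/\gamma$.

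**Step 2: Interpolating energies.** Write $d_1$ for $\ell_1$ distance, and define
$$\mu(x)=\exp\Big(-Kd_1(x,\hat A)-K\sum_i(x_i^2-\Lambda^2)_+\Big),\qquad\mu_k(x_{>k})=\int\mu(x)\,dx_1\cdots dx_k .$$
A state is a triple $(z,\tau,\alpha)$. Here $z\in Z$, while $\tau\in[\delta,\tau_1]$ and $\alpha\in[\alpha_0\sqrt n,\sqrt n]$ each range over $n$ equally spaced values. With $x=Oz$, put
$$\Psi_k=\log\mu_k(x_{>k})+\frac\tau2\big(|x_{>k}|^2-n+2\alpha x_1-\alpha^2\big)+\frac k2\log\frac\tau{2\pi}.$$
Every $x\in\mathbb R^n$ satisfies $|x|^2\le n+2\Lambda d_1(x,\hat A)+\sum_i(x_i^2-\Lambda^2)_+$. Gaussian integration therefore gives
$$\Psi_k\le\frac\tau2(x_1)_+^2-\frac K2\,d_1(x_{>k},\hat A_{>k}).\tag{6}$$

Add one dummy state with $x=0$ and $\Psi_k=\gamma n/4$ for all $k$. Put $d=\lfloor\sqrt n\rfloor$ and $u=(x_2,\dots,x_{d+1})$, assigning the dummy an arbitrary fixed direction $u/|u|$. With $\zeta$ from (P) independent of $O$, define
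$$\Phi(\Psi)=\frac1\beta\,\mathbb E\log\sum_{\text{states}}\exp\big(\beta\Psi+\zeta(u/|u|)\big).$$
By Jensen's inequality, $\zeta$ changes $\Phi$ by $O(1)$. Choosing $\tau\approx r^{-2}$, $\alpha\approx h\sqrt n$ and the $z$ that maximizes $x_1$ gives
$$\Phi(\Psi_n)\ge3\gamma n/4-o(n).$$
For a suitable $\varepsilon'$ and large $n$, we will prove
$$\Phi(\Psi_k)\ge\Phi(\Psi_{k+1})-\gamma/4\qquad(k_0\le k<n).\tag{7}$$

**Step 3: One coordinate.** Put $b=x_{k+1}$ and $y=(x_{d+2},\dots,x_k)\in\mathbb R^m$, where $m=k-d-1$. Then $\Psi_k-\Psi_{k+1}=\varphi(b)$, where
$$\varphi(b)=\log\frac{\mu_k(b,x_{>k+1})}{\mu_{k+1}(x_{>k+1})}+\frac{\tau b^2}2-\frac12\log\frac\tau{2\pi},\qquad\int e^\varphi\,d\mathcal N(0,1/\tau)=1 .$$
For the dummy, $\varphi=0$.

The first term of $\varphi$ is a normalized log-density in $b$, and it is $K$-Lipschitz on $[-\Lambda,\Lambda]$. Outside that interval it falls from its boundary value by exactly $K(|b|-\Lambda)+K(b^2-\Lambda^2)$. Hence
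$$-C(1+b^2)\le\varphi\le C-Kb^2/2,$$
and $\varphi_0=\max(\varphi,-K')$ is uniformly bounded and Lipschitz for each fixed $K'>0$.

By convexity, $\Phi(\Psi_{k+1}+\varphi_0)-\Phi(\Psi_k)$ is at most the expected Gibbs mean of $\varphi_0-\varphi$ for the energy $\Psi_{k+1}+\varphi_0$. The difference $\varphi_0-\varphi$ is nonzero only where $\varphi_0$ is minimal. Removing $\varphi_0$ from the energy can therefore only increase this mean.

After that removal, the averaged Gibbs law of $(y,b)$ is rotation invariant, so the mean of $b^4$ is at most $4/\delta^2$. Since $\varphi_0-\varphi\le C(1+b^4)/K'$, we can fix $K'$, independently of $\varepsilon'$, so that the truncation costs at most $\gamma/8$.

Let $\varphi_t=\log P_te^{\varphi_0}$, where $P_t$ is the Ornstein–Uhlenbeck semigroup with generator $\tau^{-1}\partial_b^2-b\,\partial_b$. Mehler's formula gives
$$|\varphi_t|\le C,\qquad|\varphi_t'|\le Ce^{-t},\qquad|\varphi_t''|\le Ce^{-t}(1+t^{-1/2}),\qquad\varphi_\infty\ge0.\tag{8}$$

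**Step 4: Typical states.** First use the Gibbs weights $e^{\beta\Psi_{k+1}}$ alone. By (6), non-dummy states with $x_1\le\alpha_0\sqrt n$ have energy at most $\gamma n/8$. Comparison with the dummy shows that their total mass is exponentially small.

Given any other $z$, the dependence on $(\tau,\alpha)$ is through
$$-\frac\tau2\big(s^2+(x_1-\alpha)^2\big)+\frac{k+1}2\log\tau,\qquad s^2=\sum_{i=2}^{k+1}x_i^2 .$$
With probability $1-o(1)$, the maximizer $\alpha=x_1$, $\tau=(k+1)/s^2$ lies in the allowed range, and the weights concentrate there.

The averaged law of two samples is also invariant under simultaneous rotations of coordinates $2,\dots,k+1$. Mark the second sample with a tilde. For non-dummy states, in probability and uniformly in $k$,
$$\frac{x_1}\alpha\to1,\qquad\frac{\tau|y|^2}m\to1,\qquad\frac{\tau|u|^2}d\to1,\qquad\frac{u\cdot\tilde u}d-\frac{y\cdot\tilde y}m\to0.\tag{9}$$

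Now let $\langle\cdot\rangle$ be the Gibbs average for $\beta(\Psi_{k+1}+\varphi_t)+\zeta$. By (8) and Jensen's inequality, its two-sample density relative to the preceding measure has bounded mean over $\zeta$. Thus (9) persists, uniformly in $t$. Applying (P) conditionally on $O$ gives
$$\mathbb E\big\langle(y\cdot\tilde y/m)_-\big\rangle\le C\varepsilon'+o(1).\tag{10}$$

**Step 5: Integration by parts.** Put $\lambda=\tau\alpha$, taking $\lambda=\sqrt n$ for the dummy. The Haar mean of a derivative along a plane rotation is zero. Apply this to $\langle y_i\varphi_t'\rangle$ in the plane $(y_i,b)$, and to $\langle y_i\varphi_t'^2/\lambda\rangle$ in the plane $(y_i,x_1)$. Neither rotation changes $u$. Summing over $i$ gives
$$m\,\mathbb E\langle b\varphi_t'\rangle=\mathbb E\langle|y|^2\varphi_t''\rangle+\beta\,\mathbb E\big\langle|y|^2\varphi_t'^2-(y\cdot\tilde y)\varphi_t'\tilde\varphi_t'\big\rangle,$$
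$$m\,\mathbb E\langle x_1\varphi_t'^2/\lambda\rangle=\beta\,\mathbb E\big\langle|y|^2\varphi_t'^2-(y\cdot\tilde y)\varphi_t'^2\,\tilde\lambda/\lambda\big\rangle .$$
We have $\partial_t\varphi_t=(\varphi_t''+\varphi_t'^2)/\tau-b\varphi_t'$. Subtracting the two identities and symmetrizing in the samples yields
$$\frac d{dt}\Phi(\Psi_{k+1}+\varphi_t)=\mathbb E\Big\langle\Big(\frac1\tau-\frac{|y|^2}m\Big)\varphi_t''+\Big(1-\frac{x_1}\alpha\Big)\frac{\varphi_t'^2}\tau\Big\rangle-\frac\beta2\,\mathbb E\Big\langle\frac{y\cdot\tilde y}m\,\lambda\tilde\lambda\Big(\frac{\varphi_t'}\lambda-\frac{\tilde\varphi_t'}{\tilde\lambda}\Big)^2\Big\rangle .$$
The dummy contributes zero, and $\lambda/\tilde\lambda$ is bounded. By (8)–(10), the integral over $t\in(0,\infty)$ is at most $C\varepsilon'+o(1)$. Choose $\varepsilon'$ so that this is below $\gamma/8$. Together with $\varphi_\infty\ge0$ and the truncation bound, this proves (7).

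**Step 6: Conclusion.** Summing (7) gives $\Phi(\Psi_{k_0})\ge\gamma n/2-o(n)$. By the choice of $\beta$, the expected largest energy is at least $7\gamma n/16-o(n)$. This exceeds the dummy's energy, and all energies are at most $Cn$. Hence, with probability bounded away from zero, some non-dummy state has $\Psi_{k_0}>0$.

For that state, (6) gives $x'\in\hat A$ with $\|(x-x')_{>k_0}\|_1\le\tau_1n/K$. For large $n$,
$$|x-x'|^2=|x|^2-|x'|^2+2x'\cdot(x'-x)\le2+\frac{2\Lambda\tau_1n}K+4\Lambda\sqrt{k_0n}\le\varepsilon^2n .$$
Return to the unit sphere. The distance is at most $\varepsilon+o(1)$ with probability bounded away from zero. By (5), applied to $\sup_{a\in A,z\in Z}a\cdot Oz$, its mean obeys the same bound. Undoing the initial enlargement costs another $\varepsilon$, which was arbitrary. ∎

### C.2 Transfer to the Hadamard Basis

Let $Z=\mathcal C\cap S^{n-1}$. Spherical concentration gives
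$$\mathcal E(\mathcal C)=1-\mathbb E\big(\sup_{z\in Z}\vartheta\cdot z\big)_+^2=1-\big(\mathbb E\sup_{z\in Z}\vartheta\cdot z\big)^2+o(1).$$
Since Lemma C.1 applies to arbitrary sequences, for each $\varepsilon_1>0$ there are $\eta>0$ and $n_0$ such that, for $n\ge n_0$,
$$\sigma_1(A)\ge e^{-n(\kappa+\eta)}\quad\Longrightarrow\quad\mathbb E\operatorname{dist}(OZ,A)\le\varepsilon_1.$$
Apply this to the sublevel sets of $f$ on spheres of radius at most $R$. It gives $\mathbb E\,\mathrm{OPT}(O)\le q_f(\kappa+\eta)+\varepsilon_1LR$.

For the converse, take $\ell<q_f(S+\varepsilon)$ and a grid of radii with spacing at most $\varepsilon_1R$. By a union bound, the probability that some ray of $O\mathcal C$ has loss at most $\ell$ at one of these radii is at most $\lceil1/\varepsilon_1\rceil e^{-\varepsilon n}$. Hence $\mathbb E\,\mathrm{OPT}(O)\ge q_f(S+\varepsilon)-(\varepsilon_1+o(1))LR$.

Take $\varepsilon_1=\varepsilon/3$. Theorem 3.1 and Markov's inequality transfer both bounds to $U$. ∎

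## D Proof of Corollary 4.1

We use the Gaussian change of measure behind the random-coding bound of Harbuzova et al. (2026). If $\theta=0$, let $z\to0$. Otherwise diagonalize $\Sigma$, with eigenvalues $\lambda_i$, and put
$$t_i=\frac{\theta\lambda_i}{1+\theta\lambda_i},\qquad s^2=\frac{\sum_it_i^2}{\sum_it_i}\le1,\qquad x_i=t_iw_i+s\sqrt{1-t_i}\,g_i,$$
where the $g_i$ are independent standard Gaussians. Then $\mathbb E|x|^2=ns^2$ and
$$\mathbb Ef(x)=\theta^{-1}\sum_it_i=\operatorname{tr}\Sigma(I+\theta\Sigma)^{-1}.$$
The log-density of $x$ given $w$, relative to $\mathcal N(0,s^2I)$, is
$$n\kappa-\frac{|g|^2}2+\frac{|x|^2}{2s^2},$$
which has mean $n\kappa$. This log-density, $f(x)$ and $|x|^2$ all have variance $O(n)$, since $\sum_it_i^4/s^4\le n$.

Chebyshev's inequality now shows that, with probability $1-o(1)$ over $w$, the set
$$\big\{x:\ |x|\le2\sqrt n,\ f(x)\le\operatorname{tr}\Sigma(I+\theta\Sigma)^{-1}+n^{2/3}\big\}$$
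has $\mathcal N(0,s^2I)$-measure at least $e^{-n\kappa-o(n)}$. It therefore has at least this measure on some sphere. Apply Theorem 4.1 with $R=2\sqrt n$ and $L=8\sqrt n$, which is valid when $|w|\le2\sqrt n$. On the exceptional events, let $z\to0$; the loss is then at most $|w|^2$ and contributes $o(n)$ to the mean. ∎
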